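# A Computer-Free Determination of the Integrality Gap of the 2-Edge Connected Subgraph Problem on at Most Ten Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The problem 2EC asks for a cheapest 2-edge connected spanning multi-subgraph of a complete graph on $n$ vertices with nonnegative edge costs. Alexander, Boyd and Elliott-Magwood found that the integrality gap of its linear programming relaxation is $\frac{10}{9},\frac98,\frac87,\frac76,\frac76$ for $n=6,7,8,9,10$. Their proof rests on a computer enumeration of the extreme points of the subtour polytope, and on linear programs solved for these points. In this paper we give a proof that can be checked by hand. We also recover their lower bound of $\frac76$ for larger $n$. We do not reprove their separate upper bound for half-integer extreme points with $11\le n\le14$.

## 1 Introduction

Let $c\ge0$ be a cost vector on the edges of the complete graph with vertex set $V$, where $|V|=n\ge3$. In the *2-edge connected subgraph problem* (2EC) we look for a cheapest 2-edge connected spanning multi-subgraph. Write $\delta(S)$ for the set of edges leaving $S\subset V$, and $x(F)$ for $\sum_{e\in F}x_e$. The linear programming relaxation $2EC^{LP}$ is

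$$\text{minimize } cx\quad\text{subject to}\quad x\ge0,\quad x(\delta(S))\ge2\ \text{ for all }\emptyset\ne S\subsetneq V.\tag{1}$$

Its *integrality gap* $\alpha2EC_n$ is the largest ratio $opt(2EC)/opt(2EC^{LP})$ over costs for which the denominator is positive. Adding the equations

$$x(\delta(v))=2\quad\text{for all }v\in V\tag{2}$$

to the constraints of (1) gives the *subtour polytope* of the Travelling Salesman Problem (TSP).

Carr and Ravi [6] proved a bound of $\frac43$ for costs optimized at half-integer points of this polytope. Alexander, Boyd and Elliott-Magwood [1] conjectured that the gap over all $n$ is $\frac65$, and Boyd and Legault [4] confirmed this for half-triangle points. The main result of [1] is the following.

**Theorem 1** *We have $\alpha2EC_n=1$ for $3\le n\le5$, and*
$$\alpha2EC_n=1+\frac1{\max\{6,\,15-n\}}\qquad\text{for }6\le n\le10.$$
*For $n\ge11$ we have $\alpha2EC_n\ge\frac76$.*

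The only earlier proof known to us is the computation in [1]. It uses Benoit and Boyd's list [3] of all extreme points of the subtour polytope for $n\le10$, together with the value of a linear program for each. It then generates the possible optimal 2EC solutions and solves further linear programs.

In this paper we use none of these computations. By duality, it is enough to control how often a solution crosses the members of a cross-free family of tight cuts. In Section 2 we shorten certain parts of an extreme point, called legs, until only a core remains. In Section 3 we construct a random closed walk in the core with relative excess at most $1/N$. Here $N=9$ for the triangular prism, and $N=16-\nu$ for every other core on $\nu\le10$ vertices. This step needs a case analysis, which we give in full. Restoring a leg lowers $N$ by at most one, whatever its length. The prism has room for only three legs, which explains the formula in Theorem 1.

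Several of our tools come from earlier work. Uncrossing and the resulting bound on the support are classical [5, 7], as is the half-integrality argument in Lemma 6 [2]. Charging costs to the cuts of a dual solution is used in [11, 12]. Averaging over solutions is the method of [4, 6], and shortening a leg extends the replacement of paths of 1-edges by single edges in [4]. The closest method is that of Jin, Klein and Williamson [9], who build tours for a class of half-integer points from local patterns on the hierarchy of tight cuts used in [10].

Besides textbook facts, we quote only the parsimonious property [8]: *for metric costs, adding (2) does not change the optimal value of (1).*

## 2 Reformulating the Gap with Tight Cuts

Let $x$ be a point of the subtour polytope, with support graph $G=(V,E)$. From now on, edges are edges of $G$, and $x(A,B)$ is the total value of the edges between $A$ and $B$. A set $S$ is *tight* if $x(\delta(S))=2$. The edges inside a tight set $S$ have total value $|S|-1$. Sets $S,T$ *cross* if $S\cap T$, $S\setminus T$, $T\setminus S$ and $V\setminus(S\cup T)$ are all nonempty.

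We call $(x,\mathcal L)$ a *basic pair* if $\mathcal L$ is a maximal cross-free family of tight sets and $x$ is the only solution in $\mathbf R^E$ of

$$z(\delta(S))=2\quad\text{for all }S\in\mathcal L.\tag{3}$$

The family $\mathcal L$ contains the singletons and is closed under complements. In sums and weightings we identify a set with its complement. The *load* of a multi-subgraph $H$ on $S$ is $\ell_H(S)=\frac12|\delta_H(S)|-1$. For weights $y\ge0$ on $\mathcal L$, put $\ell_y(H)=\sum_Sy_S\ell_H(S)$ and $y(\mathcal L)=\sum_Sy_S$.

**Lemma 2** *For every $c\ge0$ there are a basic pair $(x,\mathcal L)$ and weights $y\ge0$ such that $opt(2EC^{LP})=2y(\mathcal L)$, and $opt(2EC)\le2y(\mathcal L)+2\ell_y(H)$ for every 2-edge connected spanning multi-subgraph $H$ of $G$.*

**Proof** Replacing costs by shortest path distances changes neither optimum. By the parsimonious property, some extreme point $x$ of the subtour polytope is then optimal for (1). Choose an optimal dual solution $y$ of (1) minimizing $\sum y_S|S||V\setminus S|$. Its support is cross-free, since otherwise we could move weight from crossing sets $S,T$ to $S\cap T$ and $S\cup T$. Extend the support to a maximal cross-free family $\mathcal L$ of tight sets. By complementary slackness, $H$ costs $\sum y_S|\delta_H(S)|$.

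It remains to prove uniqueness in (3). If a tight set $S$ crosses $T\in\mathcal L$, then $S\cap T$ and $S\cup T$ are tight and cross fewer members of $\mathcal L$ than $S$ does. Moreover, $\chi^{\delta(S)}+\chi^{\delta(T)}=\chi^{\delta(S\cap T)}+\chi^{\delta(S\cup T)}$ on $E$. By induction, (3) implies the equations of all tight sets, and these determine $x$. □

A Hamiltonian cycle of $G$ that loads no member of $\mathcal L$ is *perfect*. If there is one, it equals $x$ by uniqueness, and the two optima agree.

Let $S\in\mathcal L$ and $u,v\in S$, possibly with $u=v$. A *route* for the pair $uv$ is a walk from $u$ to $v$ in $G[S]$ that visits all of $S$. Its loads on the members of $\mathcal L$ inside $S$ are computed after adding one edge leaving $S$ at $u$ and one at $v$. The pair is *good* if some route loads nothing. A pair of edges of $\delta(S)$ stands for the pair of their ends in $S$.

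A set $S\in\mathcal L$ with $|S|\ge3$ is a *leg* if $\delta(S)$ splits into two *sides*, each of value 1, such that any two edges $e,f$ from different sides form a good pair. We write $R_{ef}$ for a route for this pair that loads nothing. To *shorten* $S$, replace it by two vertices $p,p'$ joined by an edge of value 1, and attach one side to each. In $\mathcal L$, the members properly inside $S$ are replaced by $\{p\}$ and $\{p'\}$. A *core* is a basic pair with no leg and no perfect cycle.

**Lemma 3** *A basic pair with no perfect cycle can be turned into a core by shortening pairwise disjoint legs.*

**Proof** The complement of a vertex is not a leg, as this would give a perfect cycle.

Shortening a leg $S$ preserves (1) and (2). Indeed, if $U\ne\{p\}$ contains $p$ but not $p'$, then the cut of $U-p$ has value at least 2. At most 1 of this goes to $p$, and the edge $pp'$ makes up for it. The family stays maximal, since a tight set crossing none of its members gives such a set for the original pair.

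For uniqueness, let $z'$ solve the new system (3). Then $z'_{pp'}=1$, and $z'$ sums to 1 on each side. Filling in $S$ with $\sum_{e,f}z'_ez'_f\chi^{R_{ef}}$ gives a solution of the old system, which must be $x$. So the new pair is basic. In particular, no parallel edges have arisen.

Now shorten disjoint legs so as to leave as few vertices as possible. A cycle or route that loads nothing passes through each new set $\{p,p'\}$ that it meets along the edge $pp'$. Inserting the routes $R_{ef}$ therefore expands it to one that loads nothing. Hence the result has no perfect cycle. A leg of the result would contain or miss each new set $\{p,p'\}$. It would thus expand to a leg of the original pair, contradicting our choice. □

A core is *$N$-balanced* if it has a random spanning closed walk whose expected load on every member of $\mathcal L$ is at most $1/N$.

**Lemma 4** *Suppose that shortening $k<N$ disjoint legs of $(x,\mathcal L)$ gives an $N$-balanced core. Then for every $y\ge0$, the graph $G$ has a 2-edge connected spanning multi-subgraph $H$ with $\ell_y(H)\le y(\mathcal L)/(N-k)$.*

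**Proof** First shorten one leg $S$ to $P=\{p,p'\}$. Let $w$ be the weight of the members of $\mathcal L$ properly inside $S$. For $e\in\delta(S)$, let $w_e$ be the weight of those that contain an end of $e$. Let $\beta$ and $\beta'$ be the maxima of $w_e$ on the sides at $p$ and $p'$. None of these members contains both ends of a good pair, so $\beta+\beta'\le w$. Keep the other weights, and put

$$y'_p=w-\beta'\ge\beta,\qquad y'_{p'}=w-\beta\ge\beta',\qquad y'_P=y_S+\tfrac12(\beta+\beta').$$

Then

$$y'_P+\min\{y'_p,y'_{p'}\}\le y_S+w.\tag{4}$$

We claim that every 2-edge connected spanning $H'$ in the shortened graph expands to such an $H$ with $\ell_y(H)\le\ell_{y'}(H')$. Let $H'$ have $m$ copies of $pp'$, with $i$ further edges at $p$ and $i'$ further edges at $p'$.

Suppose that $H'$ has a path from $p$ to $p'$ avoiding $pp'$, with end edges $e,f$. Replace the copies of $pp'$ by $R_{ef}$. The members properly inside $S$ contribute at most $\frac12\beta(i-1)+\frac12\beta'(i'-1)$. If $m\ge1$, the terms of $\ell_{y'}(H')$ for $p$ and $p'$ pay for this. If $m=0$, they fall short by at most $\frac12(\beta+\beta')$. But then $\ell_{H'}(P)\ge1$, so the extra weight on $P$ pays the difference.

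If there is no such path, then $m\ge2$. By symmetry we may assume that $H'$ has a cycle through $p$ avoiding $p'$, with edges $e,f$ at $p$. Let $g$ attain $\beta'$, and replace the copies of $pp'$ by $R_{eg}+R_{fg}$. The members properly inside $S$ contribute at most
$$(w-\beta')+\tfrac12\beta(i-2)+\tfrac12\beta'i'\le\tfrac12y'_pi+\tfrac12y'_{p'}i',$$
and the terms for $p$ and $p'$ pay for this.

In both cases all of $S$ lies on a closed trail of $H$, and $H/S=H'/P$. So $H$ is 2-edge connected, which proves the claim.

Now define $y'$ for all $k$ legs, and mark the heavier of $p,p'$ in each. By (4), the unmarked members have total weight at most $y(\mathcal L)$. The loads of a spanning closed walk are nonnegative integers, so with probability at least $1-k/N$ the random walk loads no marked vertex. Conditioned on this event, the expectation of $\ell_{y'}$ is at most $y(\mathcal L)/(N-k)$. Expand a walk that meets this bound. □

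## 3 Balancing the Cores

The *prism* consists of two triangles with edges of value $\frac12$, joined by three disjoint edges of value 1, called *rungs*. This section proves the following.

**Theorem 5** *A core on $\nu\le10$ vertices is either the prism, which is 9-balanced, or has $\nu\ge8$ and is $(16-\nu)$-balanced.*

Throughout, $(x,\mathcal L)$ is a core on $\nu\le10$ vertices. A two-element member $\{p,p'\}$ of $\mathcal L$ is a *domino*. It spans an edge of value 1. Its pair $pp'$ is good, and its pair $pp$ has the route $pp'p$, which loads only $p$. A vertex in no domino is *free*. Dominoes and free vertices are *atoms*.

A member of $\mathcal L$ is *large* if both it and its complement have at least three vertices. Let $r$ be the number of complementary pairs of large sets, and let $F$ be the set of edges that are not dominoes. Counting the equations in (3) gives

$$|F|\le\nu+r.\tag{5}$$

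The cuts of $\mathcal L$ correspond to the edges of a tree with leaf set $V$. Each internal *node* of this tree partitions $V$ into at least three members of $\mathcal L$, its *branches*. The edges between two branches $A,B$ form a *bundle*, and $x(\delta(A\cup B))=4-2x(A,B)$. With three branches, every bundle has value 1. With more, we call the node *prime*, and every bundle has value less than 1 by the maximality of $\mathcal L$. We will often use this consequence:

> At a prime node, each branch is adjacent to at least three others, and each vertex of a domino branch has neighbours in at least two other branches.

Note also that $x(A,B)=x(C,D)$ whenever four tight sets $A,B,C,D$ partition $V$.

We say that $S\in\mathcal L$ *serves* a list of pairs if they have routes whose total load on each member inside $S$ is at most 1. If $S$ and $V\setminus S$ serve the same list of $N$ pairs of edges, then joining the routes shows that the core is $N$-balanced. In particular, suppose that $|\delta(S)|=d$ and that the two sets serve $m$ and $m'$ of the $\binom d2$ pairs of edges. Then we may take

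$$N=m+m'-\binom d2.\tag{6}$$

**Lemma 6** *Theorem 5 holds for cores with no large set. In particular, every core has at least six vertices.*

**Proof** Here (3) consists of the degree equations and the equations $z_e=1$ for the dominoes. So the fractional edges have linearly independent incidence vectors. Each vertex meets none or at least two of them. They therefore form disjoint odd cycles, with all values $\frac12$. Since $x$ is not integral and $x(E)$ is an integer, there are at least two cycles, and $\nu\ge6$. The atoms are the branches of one node.

With three atoms we have the prism. Each rung is the only set loaded by a Hamiltonian cycle that omits it. Each vertex is the only set loaded by its doubled rung together with a 5-cycle that omits the other end of the rung. Choose uniformly among these nine walks.

Otherwise the node is prime. Every vertex then lies in a domino and on an odd cycle, and contracting the dominoes gives a simple 4-regular graph. This must be $K_5$, so $\nu=10$. A uniformly random Hamiltonian cycle of $K_5$ uses each pair of edges at a vertex with probability $\frac16$. Routing it through the dominoes shows that the core is 6-balanced. □

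If $X$ is a minimal large set, then its atoms and $V\setminus X$ are the branches of a node, *the node of $X$*. For $v\in X$ put $o(v)=x(v,V\setminus X)$, and call $v$ a *port* if $o(v)>0$. A minimal large set with four vertices is a *square*.

**Lemma 7** *A square $X$ has a spanning cycle $aa'b'b$ such that $A=\{a,a'\}$ is a domino. If $B=\{b,b'\}$ is also a domino, then every vertex is a port. Moreover, $o(v)<1$ for all $v\in X$, and distinct vertices $u,v$ with $o(u)+o(v)>1$ form a good pair.*

**Proof** Suppose that $X$ consists of two dominoes $A,B$, so that $x(A,B)=1$. If no perfect matching joins them, we may assume that all edges between them meet $a$. Then $o(a)=0$ and $o(a')=1$. If $b$ is a port, then $x_{ab}<1$, so $a'ab'b$ is a route that loads nothing. The same holds for $b'$. Thus $X$ is a leg, a contradiction. So the cycle exists, and $0<o(v)<1$ follows.

Otherwise the node of $X$ is prime, and $o(v)<1$. Each vertex then has two neighbours in $X$, so $X$ has a spanning cycle. If $X$ contained no domino, changing $x$ by alternating signs around this cycle would contradict uniqueness. So $X$ consists of a domino $A$ and adjacent free vertices $b,b'$. Each of the four vertices meets an edge between $A$ and $B$, so a perfect matching joins $A$ and $B$.

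Finally, if $X=\{u,v,w,z\}$, then $o(u)+o(v)=1-x_{uv}+x_{wz}$. If this exceeds 1, then $wz\in E$ and $\{u,v\}$ is not a domino. If $\{u,v\}=B$, use the route $baa'b'$. Otherwise we may take $A=\{u,w\}$ and use $uwzv$. □

The cycle gives the following routes, up to symmetry. A load on $B$ matters only if $B$ is a domino. We call $ab'$ and $a'b$ the *diagonals*.

| pair | route | sets loaded |
|---|---|---|
| $ab$ | $aa'b'b$ | none |
| $aa'$ | $abb'a'$ | $A$ |
| $ab'$ | $aa'abb'$ or $aa'b'bb'$ | $a$ or $b'$, respectively |
| $aa$ | $aa'b'ba$ | $a$ and $A$ |

Hence

$$\text{the cycle serves }aa'\text{ and }bb'\text{ once each, together with }ab,\ a'b',\ ab',\ a'b\text{ twice each.}\tag{7}$$

A square is *pure* if it contains only two edges of $F$. In that case $B$ is a domino and $o(a)=o(b)=1-o(a')=1-o(b')$. We note that

$$\text{a pure square with }4,\ 5,\ 6\text{ leaving edges serves }6,\ 8,\ 9\text{ distinct pairs of them, respectively.}\tag{8}$$

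To see this, choose one edge at each vertex. By (7), a fifth edge can be paired with both chosen edges at the other domino. A sixth forms a good pair with one of the chosen edges.

Let $v$ lie in a minimal large set with at least four vertices. By Lemma 7 or by primality, $o(v)<1$ and every edge of $F$ at $v$ has value less than 1. Therefore

$$v\text{ meets at least two edges of }F\text{, and at least three if }v\text{ is free.}\tag{9}$$

Call a bundle *thin* if it has one edge and *thick* if it has more.

**Lemma 8** *Suppose that a node has four branches, each an atom or a square. Then two thin bundles at a branch form a good pair, and some two thick bundles share a branch.*

**Proof** Two bundles at a branch have total value greater than 1. If both are thin and the branch is a domino or a square, their ends are thus distinct and form a good pair. If no two thick bundles shared a branch, some 4-cycle through the branches would use only thin bundles. This would give a perfect cycle. □

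**Lemma 9** *No member of $\mathcal L$ has three vertices. If $\nu\le8$, then the core is the prism, or it consists of two squares with two dominoes each.*

**Proof** We use induction on $\nu$. Suppose that $T=\{u,v,w\}\in\mathcal L$. Then $o(w)=x_{uv}$, and similarly for $u$ and $v$. If $x_{uv}=1$, then $T$ is a leg, with the edges at $w$ as one side: when $u$ is a port, $uvw$ is a route that loads nothing, and likewise for $v$. So $T$ is a triangle, and $o(u),o(v),o(w)$ lie strictly between 0 and 1 and sum to 2.

Contract $T$. The result is a basic pair, since every solution of its system (3) extends to $T$ by solving the three degree equations on the triangle. It is not half-integer, and its new vertex lies in no domino. So it has no perfect cycle. It has at most eight vertices, so by induction its core is the prism.

Each side of each shortened leg then consists of two edges of value $\frac12$. Match these four edges into two good pairs, and fill in the leg with the average of the two routes. This gives a half-integer solution of (3), contradicting uniqueness.

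Now let $\nu\le8$. If there is no large set, Lemma 6 applies. Otherwise $V$ consists of two squares and $r=1$. If one square has two free vertices, they have degree 3 by (5) and (9). Its node then has at most one thick bundle, contrary to Lemma 8. □

We next collect routes through sets of five and six vertices.

**Lemma 10** *Let $X$ be a square and $s\notin X$ a vertex with $X+s\in\mathcal L$. We can label $X$ so that $sa',sb'\in E$. Then $X+s$ serves the list consisting of $ss$, $ab$, and three copies of $us$ for each $u\in X$.*

**Proof** We have $x(s,X)=1$. Since $X+s$ is not a leg, some $u\in X$ has an edge leaving $X+s$ but forms no good pair with a neighbour of $s$. Label $X$ so that $u\in\{a,b\}$. The other vertex of $\{a,b\}$ is then not adjacent to $s$.

Suppose that all neighbours of $s$ in $X$ lie in $\{u,v\}$ for some $v\in\{a',b'\}$. Then $o(u)+o(v)>1$, and $v$ is a neighbour because $o(u)<1$. This contradicts Lemma 7. Hence $sa',sb'\in E$.

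The pairs $a's$ and $b's$ are good. For $as$ and $bs$, extend to $s$ the routes of (7) from $\{a,b\}$ to $\{a',b'\}$. Finally, $sa'abb's$ loads only $s$, and $aa'sb'b$ loads only $X$. □

**Lemma 11**

*(a) Let a minimal large set $Y$ have a spanning cycle through its dominoes. Then $Y$ serves the list of all pairs at distance one on the cycle and all pairs at distance two whose middle vertex is not free.*

*(b) Let a minimal large set $Y$ consist of dominoes $P=\{p,p'\}$, $Z=\{z,z'\}$ and a free vertex $s$, and contain at most four edges of $F$. If $Y$ has three ports, it serves each pair of ports twice. Otherwise, with suitable labels, it has the spanning cycle $sp'pzz'$. It then serves the nine pairs other than $p'z'$, and $sp'$ and $sz'$ are good. If $Y$ contains only three edges of $F$, it has five ports.*

*(c) Let $R=C\cup\{s,t\}\in\mathcal L$, where $C$ spans a 4-cycle through dominoes $\{p,p'\}$ and $\{z,z'\}$, and $p'stz'$ is a path. Suppose that no large set other than $C$ lies properly inside $R$. Then $R$ serves the six pairs in $\{p,z,s,t\}$. We may add second copies of $ps$ and $pz$ if $C\notin\mathcal L$, or second copies of $ps$ and $st$ if $\{s,t\}\notin\mathcal L$.*

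**Proof** (a) For adjacent vertices, omit their edge from the cycle. This loads only the domino that they form, if they form one. For consecutive vertices $u,w,v$, where $\{u,w\}$ is a domino, walk $uwu$ and then go the other way round to $v$. This loads only $u$.

(b) The node of $Y$ is prime, so each atom has a port. Suppose that the ports are $s,p,z$. Then $p'$ is adjacent to $s$ and $Z$, and $z'$ is adjacent to $s$ and $P$. The edges of $F$ inside $Y$ other than $sp',sz'$ must meet all of $p,p',z,z'$, so they form a perfect matching. The route $pp'sz'z$ loads nothing. For $sp$ and $sz$, apply (7) to the pairs $z'p$ and $p'z$ of the 4-cycle on $P\cup Z$.

Now suppose that there are more than three ports. We can choose labels so that $sp',sz'\in E$, $p$ has a neighbour in $Z$, and $z$ has a neighbour in $P$. If $pz\notin E$, then the edges of $F$ inside $Y$ are $sp',sz',pz',p'z$. The edges inside $Y$ have total value 4 and all meet $p'$ or $z'$, so neither vertex is a port, a contradiction. This gives the cycle, and (a) applies. With only three edges of $F$ we are in this second case and the cycle has no chord, so every vertex is a port.

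(c) The route $pp'stz'z$ loads only $C$. For the pairs $st,sp,sz,tp,tz$, take the routes of (7) through $C$ for $p'z',z'p,z'z,p'p,p'z$, respectively, and extend them along the path. Only the first loads $\{s,t\}$. By (7), the first two pairs may be repeated. □

**Proof of Theorem 5** By Lemma 6 we may assume that there is a large set. Minimal large sets are disjoint and have at least four vertices, so there are exactly two, say $X$ and $Y$ with $|X|\le|Y|$. Every large set contains one and misses the other. Put $M=V\setminus(X\cup Y)$, so $|M|\le2$. Cases 1–3 treat two squares, Case 4 treats $\nu=10$ with $|Y|=5$, and Cases 5 and 6 treat the rest.

**Case 1: $X$ and $Y$ are squares, and $M$ is empty or a domino.**

Suppose that a random pair in a square lies within any given atom with probability at most $1/N$. Suppose also that it lies within any given diagonal that is not good with probability at most $2/N$. Then the table gives routes with expected loads at most $1/N$, because the load for a diagonal can be divided freely between its ends.

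Let $D$ be such an atom or diagonal. The edges that leave the square from $D$ have total value at most 1. Let $\mu,\mu'$ be probability distributions on the leaving edges with $\mu+\mu'=x$. Edges drawn from $\mu$ and $\mu'$ both end in $D$ with probability at most $\frac12$. If they are independent, this probability is $\mu(D)\mu'(D)\le\frac14$.

If $M$ is empty, each square has two dominoes by Lemma 9. Pick one square at random. From each of its dominoes, independently draw an edge to the other square according to $x$. In either square the probabilities above are at most $\frac18$ for an atom and $\frac14$ for a diagonal. So $N=8$.

If $M$ is a domino, then $x$ is a probability distribution on each of the three bundles between $X,Y,M$. Pick one of these three sets at random. Draw an edge from each of its two bundles, coupled so that they end in different atoms, or in different vertices if the set is $M$. Such a coupling exists by the weighted form of Hall's theorem, as each atom or vertex concerned receives value at most 1. Draw an edge from the third bundle independently.

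The probability for an atom of a square, or for a vertex of $M$, is at most $\frac23\cdot\frac14=\frac16$. For a diagonal it is at most $\frac23\cdot\frac14+\frac13\cdot\frac12=\frac13$. So $N=6$.

**Case 2: $X$ and $Y$ are squares, and $X+s\in\mathcal L$ for some $s\in M$.**

Let $M=\{s\}$. Since $x(X,Y)=1$ and $o<1$, König's theorem gives two disjoint edges between $X$ and $Y$. Apply Lemma 10 to $X+s$ and $Y+s$. Each of the two edges gives three closed walks, and these six walks load disjoint sets, all inside $X$ or $Y$. The cycle $sa'abb's$ and its counterpart in $Y+s$ form a seventh walk, which loads only $s$. So $N=7$.

Let $M=\{s,t\}$, so that $Y+t\in\mathcal L$. Call $u\in X$ and $v\in Y$ *linked* if $uv,st\in E$ or $ut,sv\in E$. Either pair of edges joins a $us$ route and a $vt$ route into a closed walk. We have $x(X,Y)=x_{st}$ and $x(X,t)=x(Y,s)$, so every vertex of $X\cup Y$ that meets $\delta(X+s)$ is linked. There are at least two such vertices in each square, and hence there are two disjoint linked pairs. Lemma 10 gives $N=6$.

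**Case 3: $X$ and $Y$ are squares, and $X,Y,s,t$ are the branches of a node.**

Here $|F|\le12$. By Lemma 8, both squares are pure, and there are exactly two thick bundles. These have two edges each and share a branch. Each square has four ports, so it meets a thick bundle. Up to symmetry there are two possibilities.

If the thick bundles are $Xs$ and $Ys$, then by Lemma 7 the neighbours of $s$ in each square can be labelled $a,b$. The cyclic order $X,s,t,Y$ meets $Y$ in a good pair, and by (7) it gives three walks with disjoint loads inside $X$. Exchanging $X$ and $Y$ gives three more.

If they are $XY$ and $Xs$, then $|\delta(X)|=5$. Lemma 11(c), with $C=Y$, shows that $V\setminus X$ serves eight pairs of these edges. By (6) and (8), $N=8+8-10=6$.

**Case 4: $\nu=10$ and $|Y|=5$.**

Suppose that $|X|=5$. By (5) and (9), each of $X,Y$ has one free vertex and $G$ is cubic. So $\delta(Y)$ is a matching with three or five edges. Lemma 11(b) gives $N=6$ for three edges, and $N=9+9-10=8$ for five.

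Otherwise $X$ is a square and $M=\{t\}$. The vertex $t$ has at least two edges to each of $X,Y$. As $|F|\le12$, (9) shows that $Y$ has just one free vertex. The branches at the node of $Y$ have at least $4,4,4,3$ leaving edges, so at least eight edges run between them. At least four edges of $F$ lie inside $X+t$, so both counts are exact. Thus $X$ is pure, and the neighbours of $t$ in $X$ are just $a'$ and $b'$.

Hence $\delta(Y)$ contains an edge at $a$, an edge at $b$, two edges at $t$, and at most one more. Call a pair of these edges *mixed* if exactly one of them meets $t$. By Lemma 10, $X+t$ serves the six pairs of the first four edges together with any one further mixed pair, new or repeated. We apply Lemma 11(b) to $Y$.

- If $|\delta(Y)|=5$, then $Y$ has five ports, and $N=7+9-10=6$.
- If $|\delta(Y)|=4$ and $Y$ has four ports, use all six pairs. Should $p'z'$ occur among them, replace it by a second copy of $sp'$ or $sz'$. At least one of these is mixed.
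- If $|\delta(Y)|=4$ and $Y$ has three ports, the two edges with a common port have total value less than 1. So they form a mixed pair, and so do the other two edges. Replace the first pair by a second copy of the second. Each pair of ports now occurs twice.

**Case 5: $X$ is a square, $M=\emptyset$, $|Y|\ge5$, and $Y$ has three atoms.**

Consider the node of $Y$. By Lemma 8, at least eight edges run between its branches. Each of its dominoes meets a thick bundle.

If $\nu=9$, then $|F|\le10$. So $X$ is pure and also meets a thick bundle, and there are exactly two thick bundles.

If $\nu=10$, then $|F|\le11$, so $X$ contains at most three edges of $F$. By Lemma 7 or (9), at least four edges leave $X$. The thick bundles therefore meet all four branches. Two of them share a branch, so there are at least three. By the count there are exactly three, and $X$ is pure.

In both cases the thick bundles have two edges each and form a tree on $X$ and the dominoes of $Y$. We distinguish three subcases by the degree of $X$ in this tree.

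*Degree 3.* Then $Y$ is a 6-cycle with one leaving edge at each vertex. It serves twelve pairs by Lemma 11(a), so $N=9+12-15=6$.

*Degree 2.* Then $|\delta(X)|=5$, and $X$ serves eight pairs. If $\nu=9$, Lemma 11(b) gives $N=8+9-10=7$.

If $\nu=10$, it is enough to show that $Y$ serves eight pairs. Write the tree as the path $\{s,t\},X,P,Z$, with $P=\{p,p'\}$ and $Z=\{z,z'\}$. By Lemma 8, we may take the thin bundles to be $sp'$, $tz'$ and an edge from $z$ to $X$. Then $s,t,p,z$ are ports, and each of $p,z,z'$ meets the bundle $PZ$.

If $p'$ is not a port, it also meets this bundle. So $P\cup Z$ spans a 4-cycle, $p$ has two leaving edges, and Lemma 11(c) applies.

If $p'$ is a port, then $pz\in E$. For otherwise the bundle is $\{pz',p'z\}$, and the edges inside $Y$ other than $st$, of total value 4, all meet $p'$ or $z'$. So $sp'pzz't$ is a cycle. Only two pairs of its five ports are opposite, and Lemma 11(a) applies.

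*Degree 1.* Let $P=\{p,p'\}$ be the neighbour of $X$ in the tree. Let $Z=\{z,z'\}$ and $W=\{w,w'\}$ be the other atoms of $Y$, where $w=w'$ if $\nu=9$. The two thin bundles at $X$ have total value greater than 1. We may thus take them to be $a'z$ and $b'w$, each of value $1-\lambda$ with $\lambda<\frac12$. Each of $a,b$ has one edge to $P$, of value $\lambda$. We claim that, with suitable labels,

$$ap,\ pz,\ p'z',\ p'w',\ z'w'\in E.\tag{10}$$

Suppose that the tree is a path beginning $X,P,Z$. The bundle $PW$ is one edge $p'w'$, of value $1-\lambda$. So $p$ is adjacent to $X$ and $Z$, and $z'$ is adjacent to $P$ and $W$. An edge $pz'$ would give the perfect cycle $a'zz'pp'w'wb'ba$. Hence $pz,p'z'\in E$. Now $p'$ has no room for another edge of value $\lambda$, so $ap\in E$. If $w=w'$, we already have $z'w'\in E$. Otherwise $w'$ has one edge to $Z$, of value $\lambda$, and $z$ has no room for it. This proves (10) for a path.

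Suppose instead that the tree is a star with centre $P$ and three leaves. The bundle $ZW$ is the edge $z'w'$, and each of $z,z',w,w'$ has one edge to $P$. As there is no perfect cycle, $z'$ and $w'$ have the same neighbour in $P$, say $p'$. The edges of $F$ at $p$ then go to $a,b,z,w$ and have value $\lambda<\frac12$, so there are at least three. Thus $p$ is adjacent to both $a$ and $z$, or to both $b$ and $w$. By symmetry, (10) holds.

Now (10) gives six routes through $Y$, and $X$ serves the corresponding pairs.

| pair in $X$ | route through $Y$ | set loaded in $Y$ |
|---|---|---|
| $a'b'$ | $zz'p'pp'w'w$ | $p'$ |
| $a'b'$ | $zz'zpp'w'w$ | $z$ |
| $a'b'$ | $zpp'z'w'w$ | $Z$ |
| $ab'$ | $pp'z'zz'w'w$ | $z'$ |
| $ab'$ | $pp'pzz'w'w$ | $p$ |
| $aa'$ | $pp'w'ww'z'z$ | $w'$ |

When $w=w'$, consecutive occurrences of this vertex are read as one. The last route then loads nothing. Both $a$ and $b$ are adjacent to $p$ in this case, so we can use that route again with the pair $ba'$. This gives $N=7$ for $\nu=9$ and $N=6$ for $\nu=10$.

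**Case 6: $X$ is a square, $M=\emptyset$, and $Y$ has more than three atoms.**

By (5) and (9), $Y$ consists of dominoes $P,Z$ and free vertices $s,t$, the graph $G$ is cubic, and $X$ is pure. At the node of $Y$, each of $X,P,Z$ has four leaving edges, and all bundles at $s$ and $t$ have at most one edge.

Suppose that $st\notin E$. Then contracting $X,P,Z$ gives $K_5-st$. The triangle on $X,P,Z$ has total value 1. So at each of these branches the edges to $s$ and $t$ have total value greater than 1 and form a good pair. The six Hamiltonian cycles of $K_5-st$ use this pair twice. They use once each of the four pairs that contain exactly one of its edges. Each of $X,P,Z$ serves this list, so $N=6$.

Suppose that $st\in E$. Each branch is adjacent to at least three others, so one of $X,P,Z$ is adjacent to all four others. The remaining two are joined by two edges, and one of them is adjacent to $s$ and the other to $t$. If the first branch is $X$, then Lemma 11(c) applies to $Y$ and gives $N=6$.

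Otherwise we may assume that it is $P$, and that $X$ is adjacent to $s$ and $Z$ to $t$. As in Case 5, the edges from $X$ to $s$ and $P$ have a common value $1-\lambda$, and both edges from $X$ to $Z$ have value $\lambda$. So the edges from $Z$ to $t$ and $P$ have value $1-\lambda$. Hence $x(P,\{s,t\})=2\lambda$, and $\{s,t\}$ is tight. This is impossible at a prime node. □

## 4 Results

**Proof of Theorem 1** Let $n\le10$, and take $(x,\mathcal L)$ and $y$ from Lemma 2. If there is a perfect cycle, the ratio is 1. Otherwise, shortening some number $k$ of disjoint legs gives a core on $\nu\le n-k$ vertices, and so $n\ge6$. Lemmas 2 and 4 bound the ratio by $1+1/(N-k)$, with $N$ as in Theorem 5.

If the core is the prism, then $k\le\min\{3,n-6\}$, so $N-k=9-k\ge\max\{6,15-n\}$. For every other core,
$$N-k=16-\nu-k\ge16-n\ge\max\{6,15-n\}.$$
This proves the upper bounds.

For the lower bounds we use subdivided prisms, as in [1, 3]. Let $0\le k\le3$ and $n=6+k$. Subdivide $k$ rungs of the prism once each, keeping value 1 on their edges. Choose the following $9-k$ tight sets:

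- the vertex sets $S_1,S_2,S_3$ of the three rungs;
- each end of each undivided rung;
- the middle vertex of each subdivided rung.

Let an edge of this graph cost the number of chosen cuts that contain it, and let all other edges cost 20. Then $opt(2EC^{LP})\le2(9-k)$.

Suppose that a solution $H$ costs less than $2(10-k)$. It lies in the subdivided prism, and it crosses the chosen cuts at most $2(9-k)+1$ times in total. Since $\sum_i|\delta_H(S_i)|$ is even, each $S_i$ is crossed exactly twice. So exactly one edge joins each two rungs.

Two of these three edges lie in the same triangle. They meet at one end of a rung, and the other end of that rung meets no triangle edge of $H$. All edges of this rung must therefore be doubled. One of its chosen vertices then has degree at least 4, a contradiction. Hence $\alpha2EC_{6+k}\ge(10-k)/(9-k)$.

For $n\ge10$, join $n-9$ new vertices to one vertex of the example with $k=3$ by edges of cost 0, and give the other new edges cost 20. The ratio is still at least $\frac76$. □

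Table 1: The integrality gaps, and the subdivided prisms that attain them.

| $n$ | $\alpha2EC_n$ | subdivided rungs |
|---|---|---|
| 6 | 10/9 | 0 |
| 7 | 9/8 | 1 |
| 8 | 8/7 | 2 |
| 9 | 7/6 | 3 |
| 10 | 7/6 | 3 |

The authors of [1] also computed that the ratio is at most $\frac76$ for $11\le n\le14$ when the costs are optimized at a half-integer extreme point. We have recovered the lower bound on $\alpha2EC_n$ that they report in this range, but not that restricted upper bound. Lemmas 2–4 hold for every $n$, whereas our analysis of the cores uses $\nu\le10$.
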